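# A relaxed gradient projection method for uniformly monotone variational inequalities without Lipschitz continuity, bounded subgradients or damped inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over a level set of a continuous convex function in a real Hilbert space. We give an inertial method that uses one operator value, one subgradient and one half-space projection per iteration. It converges strongly whenever the operator is everywhere defined and uniformly monotone and a solution exists. The operator may be multivalued, neither it nor the subdifferential of the constraint has to be bounded on bounded sets, and the inertial parameters are arbitrary numbers in $[0,\theta]$ with $\theta<1$. Strong monotonicity and Slater's condition give a rate of convergence. We also enlarge the range of inertial parameters for the unmodified method of Vinh and Thuong. For arbitrary starting points and slowly varying damping sequences, the new range is exact in infinite dimension.

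**Mathematics Subject Classification (2010):** 47J20, 47H05, 65K15, 90C25.

**Keywords:** Variational inequality, relaxed projection, inertial method, uniformly monotone operator, strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $c:\mathcal H\to\mathbb R$ be convex and lower semicontinuous, and put $C=\{x:c(x)\le0\}$. For a possibly multivalued operator $A$ on $\mathcal H$, the variational inequality problem (VIP) asks for $z\in C$ and $a^*\in Az$ with

$$\langle a^*,y-z\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Projecting onto $C$ can be expensive, so Fukushima [9] replaced $C$ at each iteration by a half-space obtained from a subgradient of $c$. His method was extended in Euclidean spaces in [6, 7]. For Lipschitz continuous and strongly monotone operators on Hilbert spaces, it was studied by He and Yang [11] and by Gibali, Reich and Zalas [10]. Vinh and Thuong [18] proposed the inertial version

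$$\begin{cases}\alpha_k=\min\{\theta,\ \epsilon_k/\|x^k-x^{k-1}\|\},\qquad w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad \xi^k\in\partial c(w^k),\\ x^{k+1}=P_{C_k}(w^k-\beta_kAw^k).\end{cases}\tag{1.2}$$

Here $\theta\in[0,1)$, $\epsilon_k>0$, a quotient with zero denominator is read as $+\infty$, and

$$\beta_k>0,\qquad\beta_k\to0,\qquad\sum_k\beta_k=\infty.\tag{1.3}$$

Their main result [18, Theorem 3.5] gives strong convergence under three hypotheses:

- **(H1)** $A$ is single-valued, Lipschitz continuous and strongly monotone;
- **(H2)** $\partial c$ is bounded on bounded sets;
- **(H3)** the inertia is damped so that $\epsilon_k=o(\beta_k)$.

Half-space methods also exist for merely monotone operators, with other requirements. Bello Cruz and Iusem [5] use an inner loop and obtain weak convergence of averages. Díaz Millán [8] obtains strong convergence, using a Slater point, a bounded-subgradient condition like (H2), and an oracle that approximately maximizes a gap function over $C$.

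The classical alternative to damping is to take $\{\alpha_k\}$ nondecreasing with supremum below $1/3$. This is due to Alvarez and Attouch [2]; see [15, 17] for related inertial schemes. Larger inertia can be offset by under-relaxation, under conditions that link consecutive parameters [3, 13].

This leads to the following question: *Can (H2), (H3) and the continuity of $A$ all be removed without raising the cost of an iteration, and how much inertia does (1.2) itself tolerate?*

Our answers are as follows.

1. Algorithm 3.1, a modification of (1.2), converges strongly for every solvable VIP with an everywhere defined, uniformly monotone operator. It allows arbitrary $\alpha_k\in[0,\theta]$ and needs no constraint qualification (Theorem 3.5). Under strong monotonicity and Slater's condition, suitable step sizes give $\|x^k-z\|^2=O(1/k)$ (Theorem 3.6).
2. Under (H1) and (H2), the method (1.2) converges in each of three cases: $\theta\le1/3$; $\epsilon_k=o(\sqrt{\beta_k})$, possibly only in an averaged sense; or $\epsilon_k\to0$ and $\operatorname{int}C\ne\emptyset$ (Theorem 4.1). These conditions are exact if $\dim\mathcal H=\infty$, $\epsilon_{k+1}/\epsilon_k\to1$ and the starting points are arbitrary (Theorem 4.2).
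3. The method (1.2) can fail without (H2), and it can fail without Lipschitz continuity (Section 5).

Section 2 contains auxiliary results. Section 3 presents and analyzes the new algorithm, Section 4 treats (1.2), and Section 5 gives two counterexamples.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and $B(x,r)$ denotes a closed ball. The following standard facts can be found in [4]. The function $c$ is continuous, weakly lower semicontinuous and everywhere subdifferentiable. The projection onto a nonempty closed convex set $D$ satisfies

$$\langle P_Dx-x,P_Dx-y\rangle\le0\quad\forall x\in\mathcal H,\ y\in D.\tag{2.1}$$

The operator $A$ is *uniformly monotone* if

$$\langle a-b,x-y\rangle\ge\varphi(\|x-y\|)\quad\forall x,y\in\mathcal H,\ a\in Ax,\ b\in Ay,\tag{2.2}$$

where $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes only at $0$. Then (1.1) has at most one solution $z$. The case $\varphi(t)=\eta t^2$ is *$\eta$-strong monotonicity*.

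**Lemma 2.1.** (Rockafellar [16]) *A monotone operator with nonempty values on all of $\mathcal H$ is bounded on a neighborhood of each point.*

The next lemma takes the place of Lipschitz continuity.

**Lemma 2.2.** *Let $A$ be uniformly monotone with nonempty values on $\mathcal H$, and let $(z,a^*)$ solve (1.1).*

(1) *There are $r,M>0$ such that, for all $x\in\mathcal H$ and $a\in Ax$,*
$$\langle a,x-z\rangle\ge r(1+\|a\|)+\|x-z\|-M.$$

(2) *For every $\varepsilon>0$ there is $\delta>0$ such that $\langle a,x-z\rangle\ge\delta(1+\|a\|)$ whenever $\|x-z\|\ge\varepsilon$, $c(x)\le\delta$ and $a\in Ax$.*

*Proof.* (1) Put $t=\|x-z\|$. By Lemma 2.1, $A$ is bounded by some $M_0$ on a ball $B(z,2r)$. Monotonicity between $x$ and $z+2ra/\|a\|$ gives
$$\langle a,x-z\rangle\ge2r\|a\|-M_0(t+2r),$$
and this is trivial if $a=0$.

If $n=\lfloor t\rfloor\ge1$, divide $[z,x]$ into $n$ equal segments and choose a value of $A$ at each node, taking $a^*$ and $a$ at the ends. Adding the $n$ inequalities (2.2) gives $\langle a-a^*,(x-z)/n\rangle\ge n\varphi(1)$. Hence
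$$\langle a,x-z\rangle\ge\lfloor t\rfloor^2\varphi(1)-\|a^*\|t,$$
which also holds for $t<1$. The average of the two displayed estimates yields (1), since the quadratic term dominates the linear ones.

(2) Otherwise there are $x_j$ and $a_j\in Ax_j$ with
$$\|x_j-z\|\ge\varepsilon,\qquad c(x_j)\le1/j,\qquad\langle a_j,x_j-z\rangle<(1+\|a_j\|)/j.$$
By (1), both sequences are bounded. Along a subsequence $x_j\rightharpoonup\bar x$, and $\bar x\in C$. By (2.2) and (1.1),
$$0\ge\limsup_j\langle a_j,x_j-z\rangle\ge\varphi(\varepsilon)+\langle a^*,\bar x-z\rangle>0,$$
a contradiction. □

Throughout the paper, $\{\beta_k\}$ satisfies (1.3). We call a sequence $\{e_k\}\subset[0,\infty)$ *negligible* if for every $\tau>0$ there is $k_0$ such that

$$\sum_{k=m}^ne_k\le\tau\Big(1+\sum_{k=m}^n\beta_k\Big)\quad\forall n\ge m\ge k_0.\tag{2.3}$$

This is a condition of Kushner–Clark type [12]. It holds if $e_k=o(\beta_k)$ or $\sum e_k<\infty$.

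**Lemma 2.3.** *Let $W_k\ge0$, let $\ell,\mu>0$, and let $\{e_k\}$ be negligible. Suppose that for every large $k$, either $W_{k+1}\le\ell$ or $W_{k+1}\le W_k+e_k-\mu\beta_k$. Then $\limsup W_k\le\ell$.*

*Proof.* Fix $\tau\in(0,\mu)$. If $m$ is large and the second alternative holds for $k=m,\dots,n$, then
$$W_{n+1}\le W_m+\tau-(\mu-\tau)\sum_{k=m}^n\beta_k.$$
By (1.3), $W_m\le\ell$ for infinitely many $m$. Applying the same estimate from the most recent such index shows that $W_n\le\ell+\tau$ for all large $n$. □

## 3. A safeguarded relaxed gradient projection algorithm

In this section we assume only that:

- **(C1)** the problem (1.1) has a solution $z$;
- **(C2)** $A$ is uniformly monotone and $Ax\ne\emptyset$ for every $x\in\mathcal H$.

### 3.1. The algorithm

**Algorithm 3.1** (Safeguarded relaxed gradient projection algorithm)

**Step 0.** Take $x^0,x^1\in\mathcal H$, $\theta\in[0,1)$, $0<\omega\le(1-\theta)^2/4$ and $\{\beta_k\}$ as in (1.3). Put $\rho_k=\beta_k^{1/5}$ and $k=1$.

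**Step 1.** Choose any $\alpha_k\in[0,\theta]$ and put $w^k=x^k+\alpha_k(x^k-x^{k-1})$. Take any $a^k\in Aw^k$ and $\xi^k\in\partial c(w^k)$.

**Step 2.** Put
$$\lambda_k=\min\Big\{\beta_k,\frac{\rho_k}{\|a^k\|}\Big\},\qquad c_k=\begin{cases}c(w^k)&\text{if }\rho_k\|\xi^k\|\le1,\\ c(w^k)+\rho_k\|\xi^k\|&\text{otherwise,}\end{cases}$$
and compute
$$C_k=\{x:c_k+\langle\xi^k,x-w^k\rangle\le0\},\qquad y^k=P_{C_k}(w^k-\lambda_ka^k).$$

**Step 3.** Put $x^{k+1}=w^k+\omega(y^k-w^k)$, increase $k$ by one and go to Step 1.

**Remark 3.1.** Each modification has a precedent. Normalized operator steps appear in [1, 9], and under-relaxation of order $(1-\theta)^2$ appears in [3, 13]. Polyak [14] adds a multiple of $\|\xi^k\|$ to the constraint value to obtain finite termination when $C$ contains a ball.

Here the cut is deepened only at large subgradients, in order to dispense with (H2), and $C$ may have empty interior. The deeper cut may remove part of $C$, but we show next that it eventually retains the solution.

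### 3.2. Convergence analysis

**Lemma 3.2.** *Every $C_k$ is nonempty, $z\in C_k$ for all large $k$, and*
$$\|y^k-w^k\|\ge\rho_k\min\{1,c(w^k)\}.\tag{3.1}$$

*Proof.* If $\rho_k\|\xi^k\|\le1$, the subgradient inequality gives $C\subset C_k$.

Suppose that $\rho_k\|\xi^k\|>1$. Then $\xi^k\neq0$, so $C_k\ne\emptyset$. For large $k$, continuity gives $c\le1$ on $B(z,2\rho_k)$. The subgradient inequality at the point $z+2\rho_k\xi^k/\|\xi^k\|$ then yields
$$c(w^k)+\langle\xi^k,z-w^k\rangle+2\rho_k\|\xi^k\|\le1<\rho_k\|\xi^k\|,$$
so $z\in C_k$.

Finally, $y^k\in C_k$ implies $c_k\le\|\xi^k\|\|y^k-w^k\|$. When $c(w^k)>0$, this gives $\|y^k-w^k\|\ge\rho_kc(w^k)$ in the first case and $\|y^k-w^k\|\ge\rho_k$ in the second. □

We use the notation
$$d^k=x^k-x^{k-1},\qquad m_k=\frac{\|d^k\|+\|d^{k+1}\|}{\omega},\qquad N_k=\|w^k-z\|+m_k,$$
$$G_k=\lambda_k\langle a^k,y^k-z\rangle,\qquad g_k=\lambda_k(1+\|a^k\|).$$
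Since $\omega(y^k-w^k)=d^{k+1}-\alpha_kd^k$, we have $\|y^k-w^k\|\le m_k$. For large $k$ we have $\beta_k\le\rho_k$, and therefore $\beta_k\le g_k\le2\rho_k$.

**Lemma 3.3.** *Assume (C1) and (C2). For all $\varepsilon,\gamma>0$ there is $\mu>0$ such that, for all large $k$ with $N_k\ge\varepsilon$,*
$$G_k\ge\mu g_k-\gamma\min\{m_k^2,m_k^4\}.\tag{3.2}$$

*Proof.* Take $r,M$ from Lemma 2.2(1). Choose $\delta\le\min\{1,\varepsilon,r\}$ so that Lemma 2.2(2) holds for $\varepsilon/2$, and put $\mu=\delta/2$. We have
$$G_k\ge\lambda_k\langle a^k,w^k-z\rangle-g_km_k.\tag{3.3}$$
Together with Lemma 2.2(1), this gives
$$G_k-\mu g_k\ge(\mu-m_k)g_k-M\beta_k.\tag{3.4}$$

*Case 1: $m_k\le\mu$ and $c(w^k)\le\delta$.* Then $\|w^k-z\|\ge\varepsilon/2$. Lemma 2.2(2) and (3.3) give $G_k\ge(\delta-m_k)g_k\ge\mu g_k$.

*Case 2: $m_k\le\mu$ and $c(w^k)>\delta$.* By (3.1), $\min\{m_k^2,m_k^4\}=m_k^4\ge\delta^4\beta_k^{4/5}$. The right side of (3.4) is at least $-M\beta_k$, so (3.2) holds for large $k$.

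*Case 3: $m_k>\mu$.* Now $\min\{m_k^2,m_k^4\}\ge\mu^3m_k$, while the right side of (3.4) is at least $-(2\rho_k+M\beta_k/\mu)m_k$. Again (3.2) holds for large $k$. □

Put
$$\kappa=\frac2{1-\theta},\qquad K=\kappa\theta=\kappa-2,\qquad f(t)=2t+Kt^+=\max\{2t,\kappa t\}.$$
The function $f$ is increasing, subadditive and positively homogeneous. Define
$$p_k=\langle x^k-z,d^k\rangle+K\|d^k\|^2,\qquad E_k=\|x^k-z\|^2+Kp_k^++\tfrac12\|d^k\|^2.$$
The use of positive parts in inertial recursions goes back to [2]. Applying it to $p_k$ gives an energy that does not involve the numbers $\alpha_k$.

**Lemma 3.4.** *For all large $k$,*
$$E_{k+1}\le E_k+\omega f(-G_k)-\tfrac14\omega^2m_k^2.\tag{3.5}$$

*Proof.* Let $k$ be so large that $z\in C_k$. Write $u=\alpha_kd^k$ and $s=x^{k+1}-w^k$. Then $d^{k+1}=u+s$ and $y^k=x^{k+1}+(\omega^{-1}-1)s$. By (2.1), $\langle y^k-w^k,y^k-z\rangle\le-G_k$, that is,
$$\langle s,x^{k+1}-z\rangle\le-(\omega^{-1}-1)\|s\|^2-\omega G_k.$$
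Since $K\alpha_k\|d^k\|^2\ge\kappa\|u\|^2$, we also have
$$\langle u,x^{k+1}-z\rangle\le\alpha_kp_k-\kappa\|u\|^2+\langle u,u+s\rangle.$$
Add these two inequalities, and add $K\|u+s\|^2$ to both sides:
$$p_{k+1}\le\alpha_kp_k-\omega G_k-\|u\|^2+(2K+1)\langle u,s\rangle+(K+1-\omega^{-1})\|s\|^2.$$
The last three terms have a nonpositive sum, because $(K+\frac12)^2+K+1\le\kappa^2\le\omega^{-1}$. Thus $p_{k+1}\le\theta p_k^+-\omega G_k$, and so
$$f(p_{k+1})\le Kp_k^++\omega f(-G_k).$$
Moreover, $\|x^{k+1}-z\|^2-\|x^k-z\|^2\le2p_{k+1}-\|d^{k+1}\|^2$. Hence
$$E_{k+1}-E_k\le f(p_{k+1})-Kp_k^+-\tfrac12\big(\|d^k\|^2+\|d^{k+1}\|^2\big),$$
and (3.5) follows. □

We can now prove the main result.

**Theorem 3.5.** *Under (C1) and (C2), every sequence $\{x^k\}$ generated by Algorithm 3.1 converges strongly to the unique solution $z$ of (1.1).*

*Proof.* Fix $\varepsilon>0$ and apply Lemma 3.3 with $\gamma=\omega/(4\kappa)$. For large $k$ with $N_k\ge\varepsilon$, we get $f(-G_k)\le-2\mu\beta_k+\frac14\omega m_k^2$. Then (3.5) gives
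$$E_{k+1}\le E_k-2\omega\mu\beta_k.$$
If $N_k<\varepsilon$, then $\|x^{k+1}-z\|<\varepsilon$ and $\|d^{k+1}\|<\varepsilon$, so
$$E_{k+1}\le\big(\tfrac32+K+K^2\big)\varepsilon^2\le\kappa^2\varepsilon^2.$$
Lemma 2.3 yields $\limsup E_k\le\kappa^2\varepsilon^2$. Since $\varepsilon$ is arbitrary, $x^k\to z$. □

The same energy gives a rate. The order $1/k$ is familiar for strongly monotone problems; see [19] for a recent last-iterate result with functional constraints.

**Theorem 3.6.** *In addition to (C1) and (C2), assume that $A$ is $\eta$-strongly monotone, that $c(\bar x)<0$ for some $\bar x$, and that $\limsup(\beta_{k+1}^{-1}-\beta_k^{-1})<\omega\eta$. Then $\|x^k-z\|^2=O(\beta_k)$. In particular, $\beta_k=b/k$ with $b>1/(\omega\eta)$ gives $\|x^k-z\|^2=O(1/k)$.*

*Proof.* By Theorem 3.5, $w^k\to z$. Lemma 2.1, applied to $A$ and $\partial c$, shows that $\{a^k\}$ and $\{\xi^k\}$ are bounded. Thus $\lambda_k=\beta_k$ for large $k$. Below, the constants $M_i$ do not depend on $k$.

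If $c(w^k)>0$, then $w^k+t(\bar x-w^k)\in C$ for $t=c(w^k)/(c(w^k)-c(\bar x))$. Since $c(w^k)\le\|\xi^k\|m_k$, we get $\operatorname{dist}(w^k,C)\le M_1m_k$. By (1.1), $\langle a^*,w^k-z\rangle\ge-\|a^*\|M_1m_k$. Consequently, for large $k$,
$$G_k\ge\beta_k\big(\eta\|w^k-z\|^2-M_2m_k\big).$$
By (3.5) and Young's inequality,
$$E_{k+1}\le E_k-2\omega\eta\beta_k\|w^k-z\|^2-\tfrac18\omega^2m_k^2+M_3\beta_k^2.$$
Also $E_{k+1}\le2\|w^k-z\|^2+M_4m_k^2$. Hence there are $q\in(0,\omega\eta)$ and $k_0$ such that, for $k\ge k_0$,
$$(1+\omega\eta\beta_k)E_{k+1}\le E_k+M_3\beta_k^2,\qquad\beta_k\le(1+q\beta_k)\beta_{k+1},\qquad\beta_k\le1.$$
Choose $M_5\ge E_{k_0}/\beta_{k_0}$ with $q+M_3(1+q)/M_5\le\omega\eta$. Induction gives $E_k\le M_5\beta_k$ for $k\ge k_0$. □

## 4. The range of inertia in the unmodified method

We return to (1.2), allowing arbitrary $x^0,x^1\in\mathcal H$ and $\epsilon_k\in(0,\infty]$. The choice $\epsilon_k\equiv\infty$ means constant inertia $\alpha_k\equiv\theta$.

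### 4.1. Sufficient conditions

**Theorem 4.1.** *Assume (H1), (H2) and that (1.1) has a solution $z$. Every sequence generated by (1.2) converges strongly to $z$ in each of the following cases:*

(a) *$\theta\le1/3$;*

(b) *$\{\epsilon_k^2\}$ is negligible, for instance $\epsilon_k=o(\sqrt{\beta_k})$;*

(c) *$\epsilon_k\to0$ and $\operatorname{int}C\ne\emptyset$.*

Case (b) contains [18, Theorem 3.5].

*Proof.* We keep the notation of Section 3.2, with $\omega=1$, $\lambda_k=\beta_k$, $a^k=Aw^k$ and $y^k=x^{k+1}$. We use only that $0\le\alpha_k\le\theta$ and $\alpha_k\|d^k\|\le\epsilon_k$. In case (a) we may therefore take $\theta=1/3$, so that $\kappa=3$.

*Step 1: An energy inequality.* Fix $\nu>0$. Put $\bar G_k=G_k-\nu\beta_k\|a^k\|$ and, when $N_k>0$,
$$Q_k=2^{-14}m_k^4/N_k^2-f(-\bar G_k).$$
We construct $W_k\ge0$ and a negligible sequence $\{e_k\}$ such that, for large $k$,
$$\|x^k-z\|\le\sqrt{2W_k}+\nu,\qquad W_{k+1}\le2\kappa(N_k+\nu)^2,\tag{4.1}$$
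$$W_{k+1}\le W_k+e_k-\tfrac12Q_k\quad\text{whenever }N_k>0\text{ and }Q_k\ge0.\tag{4.2}$$

Choose $B=B(\bar z,\varrho)\subset C\cap B(z,\nu)$ as follows. In cases (a) and (b), take $\bar z=z$ and $\varrho=0$. In case (c), take $\varrho>0$, which is possible by convexity. Put
$$\bar p_k=\max_{y\in B}\langle x^k-y,d^k\rangle=\langle x^k-\bar z,d^k\rangle+\varrho\|d^k\|,$$
$$\bar E_k=\|x^k-\bar z\|^2+K\bar p_k^++\tfrac12\|d^k\|^2.$$
Both $\bar E_k$ and $\bar E_{k+1}$ are at most $\kappa(N_k+\nu)^2$, and at most $\kappa N_k^2$ when $B=\{z\}$.

Since $B\subset C_k$, we may apply (2.1) to every $y\in B$. This gives
$$\bar p_{k+1}\le\theta\bar p_k^++\alpha_k\langle d^k,d^{k+1}\rangle^+-\bar G_k.$$
Apply $f$ to this inequality and use
$$\|x^{k+1}-\bar z\|^2-\|x^k-\bar z\|^2=2\bar p_{k+1}-2\varrho\|d^{k+1}\|-\|d^{k+1}\|^2.$$
We obtain
$$\bar E_{k+1}-\bar E_k\le\kappa\alpha_k\langle d^k,d^{k+1}\rangle^+-2\varrho\|d^{k+1}\|-\tfrac12\big(\|d^k\|^2+\|d^{k+1}\|^2\big)+f(-\bar G_k).\tag{4.3}$$

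The first term on the right is at most $\kappa\epsilon_k\|d^{k+1}\|$. In case (b), bound it by $e_k+\frac14\|d^{k+1}\|^2$ with $e_k=\kappa^2\epsilon_k^2$. In case (c), it is eventually at most $2\varrho\|d^{k+1}\|$, and we put $e_k=0$. In both cases
$$\bar E_{k+1}-\bar E_k\le e_k-\tfrac18m_k^2+f(-\bar G_k),$$
so $W_k=\bar E_k$ satisfies (4.1) and (4.2).

In case (a), put $\Delta=\|d^{k+1}-d^k\|$ and $F=\bar E_k+\bar E_{k+1}$. Then
$$\|x^k-z\|^2+\tfrac14m_k^2\le F\le6N_k^2,$$
and $F>0$ if $N_k>0$. Since $\kappa\alpha_k\le1$, (4.3) gives, for either sign of $\langle d^k,d^{k+1}\rangle$,
$$\bar E_{k+1}-\bar E_k\le-\tfrac14\Delta^2+f(-\bar G_k).$$
To pass from $\Delta$ to $m_k$, set $q_k=\|d^k\|^2\langle x^k-z,d^k\rangle$. Then $|q_k|\le2\bar E_k^2$ and
$$q_{k+1}-q_k=\|d^{k+1}\|^4+\big\langle x^k-z,\ \|d^{k+1}\|^2d^{k+1}-\|d^k\|^2d^k\big\rangle.$$
The second vector in the inner product has norm at most $m_k^2\Delta$. Also $16\|d^{k+1}\|^4\ge(m_k-\Delta)^4\ge m_k^4-4m_k^3\Delta$. By Young's inequality,
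$$q_{k+1}-q_k\ge\frac{m_k^4}{16}-m_k^2\Delta\Big(\frac{m_k}4+\|x^k-z\|\Big)\ge\frac{m_k^4}{32}-16F\Delta^2.$$
Define $W_k=(\bar E_k^2-q_k/64)^{1/2}$. Then $\bar E_k/2\le W_k\le2\bar E_k$, so (4.1) holds. When $N_k>0$,
$$W_{k+1}^2-W_k^2\le Ff(-\bar G_k)-2^{-11}m_k^4\le-FQ_k.$$
Since $0<W_k+W_{k+1}\le2F$, (4.2) follows with $e_k=0$.

*Step 2: Boundedness.* Take $\nu=1$. Let $L$ and $\eta$ be the Lipschitz and strong monotonicity constants. Put $L_1=L+\|Az\|$ and $\delta=\min\{1/2,\eta/(8L_1)\}$. Suppose $N_k\ge1$, so that $\|a^k\|\le L_1N_k$.

If $m_k\le\delta N_k$, then $\|w^k-z\|\ge N_k/2$, and
$$\bar G_k\ge\beta_k\big(\tfrac18\eta N_k^2-2L_1N_k\big).$$
If $m_k>\delta N_k$, we use $|\bar G_k|\le2L_1\beta_kN_k^2$ to get
$$Q_k\ge\big(2^{-14}\delta^4-2\kappa L_1\beta_k\big)N_k^2.$$
Thus there is $N_*$ such that $Q_k\ge\beta_k$ for all large $k$ with $N_k\ge N_*$. By (4.1), (4.2) and Lemma 2.3, $\{x^k\}$ is bounded.

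*Step 3: Convergence.* Choose $\bar N>\sup N_k$. By (H1) and (H2), $\{a^k\}$ and $\{\xi^k\}$ are bounded. For large $k$, the projection in (1.2) therefore coincides with Step 2 of Algorithm 3.1. Lemma 3.3 applies, because its proof does not use the restriction $\omega\le(1-\theta)^2/4$.

Given $\varepsilon>0$, take $\mu$ from that lemma with $\gamma=2^{-14}/(\kappa\bar N^2)$, and use Step 1 with $\nu=\min\{\mu,\varepsilon\}$. For large $k$ with $N_k\ge\varepsilon$, we get $\bar G_k\ge\mu\beta_k-\gamma m_k^4$, and hence $Q_k\ge2\mu\beta_k$. Lemma 2.3 gives $\limsup W_k\le8\kappa\varepsilon^2$. By (4.1), $\limsup\|x^k-z\|\le(4\sqrt\kappa+1)\varepsilon$. □

### 4.2. Necessity

**Theorem 4.2.** *Let $\dim\mathcal H=\infty$ and $1/3<\theta<1$. Suppose that either $\epsilon_k\equiv\infty$, or the $\epsilon_k$ are finite, $\epsilon_{k+1}/\epsilon_k\to1$ and $\{\epsilon_k^2\}$ is not negligible.*

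*Then there are $\eta>0$, a $1$-Lipschitz convex function $c$ with $c(0)\le0$, and $x^0,x^1\in\mathcal H$ such that (1.2) with $A=\eta I$ does not converge strongly to the solution $0$. Moreover, $0\in\operatorname{int}C$ if $\inf\epsilon_k>0$, and $\|x^k\|\to\infty$ if $\epsilon_k\equiv\infty$.*

*Proof.* We construct the iterates first and then a function $c$ that generates them.

Since $L^2(\mathbb R)$ embeds isometrically in $\mathcal H$, we may take all vectors in $L^2(\mathbb R)$. Let $\psi(t)=e^{-t}-e^{-2t}$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. Put $u(s)=\sqrt{12}\,\psi(\cdot-s)$. Integration gives, for $t\ge0$,
$$\langle u(s),u(s+t)\rangle=R(t):=2e^{-t}-e^{-2t}=1-(1-e^{-t})^2.$$
In particular $\|u(s)\|=1$, $\|u(s+t)-u(s)\|\le\sqrt2\,t$ and $R'=-2\psi$.

Let $\tau>0$ be sufficiently small in terms of $\theta$. All constants implied by $O(\cdot)$ below are absolute. Choose $\eta$ so that $b_k:=\eta\beta_k\le\tau^2$ for all $k$.

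If $\epsilon_k\equiv\infty$, put $\zeta_k=\infty$. Otherwise let $\zeta_k$ be a small constant multiple of $\epsilon_{\max\{k,k_1\}}$, with $k_1$ large, so that $3\zeta_k\le\epsilon_k$ and $|\zeta_{k+1}/\zeta_k-1|\le\tau$ for all $k$.

Set $r_0=r_1=1$, $s_0=0$ and $x^0=u^0=u(0)$. For $k\ge1$ define
$$h_k=\min\{\tau,\zeta_k/r_{k-1}\},\qquad s_k=s_{k-1}+h_k,\qquad u^k=u(s_k),\qquad x^k=r_ku^k,$$
$$\pi_k=\langle w^k,u^{k+1}\rangle,\qquad r_{k+1}=(1-b_k)(1-\tau h_{k+1}^2)\pi_k,$$
where $\alpha_k$ and $w^k$ are given by (1.2).

*Step 1: The radii are positive and vary slowly.* Put $v_k=1-r_{k-1}/r_k$, so that $v_1=0$. Suppose that $r_k>0$ and $|v_k|\le\tau$, and write $h=h_{k+1}$. Then $h_k=(1+O(\tau))h$, and
$$\frac{\pi_k}{r_k}=(1+\alpha_k)R(h)-\alpha_k(1-v_k)R(h_k+h)=1+\alpha_kv_k+(3\alpha_k-1+O(\tau))h^2.$$
In particular $\pi_k>0$ and $r_{k+1}>0$. If $\alpha_k<\theta$, then
$$3r_{k-1}h_k\le\epsilon_k\le\|d^k\|\le r_k|v_k|+\sqrt2\,r_{k-1}h_k,$$
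so $h=O(|v_k|)$ and $h^2=O(\tau)|v_k|$. Therefore, whether or not $\alpha_k=\theta$,
$$v_{k+1}=\alpha_kv_k+(3\theta-1)h^2-b_k+O(\tau)\big(|v_k|+h^2+b_k\big).\tag{4.4}$$
This gives $|v_{k+1}|\le\theta\tau+O(\tau^2)\le\tau$ and completes the induction.

*Step 2: The radii do not tend to zero.* Put
$$\chi=\frac{3\theta-1}2,\qquad J=\frac4{1-\theta},\qquad\Phi_k=v_k^++(J-2)v_k^-,\qquad Y_k=\frac{\Phi_k}J+2b_k.$$
Since $(J-2)/J>\theta$ and $\tau$ is small, (4.4) implies $v_{k+1}\ge\chi h_{k+1}^2-Y_k$. In particular $v_{k+1}^-\le Y_k$. Hence
$$2v_{k+1}-\Phi_{k+1}=v_{k+1}-(J-1)v_{k+1}^-\ge\chi h_{k+1}^2-\Phi_k-2Jb_k.$$
Let $Z_k=r_k^2e^{-\Phi_k}$, which lies in $[r_k^2/2,r_k^2]$. Since $\log(r_{k+1}/r_k)\ge v_{k+1}$, we get
$$Z_{k+1}\ge Z_k\big(1+\chi h_{k+1}^2-2Jb_k\big).\tag{4.5}$$
If $\epsilon_k\equiv\infty$, then $h_k\equiv\tau$, and (4.5) gives $r_k\to\infty$.

Otherwise put $U_k=Z_k/\zeta_{k+1}^2$. If $h_{k+1}=\tau$ and $k$ is large, then $U_{k+1}\ge U_k$, by (4.5) and $\zeta_{k+1}/\zeta_k\to1$. If $h_{k+1}<\tau$, then $r_k>\zeta_{k+1}/\tau$, so $U_{k+1}\ge1$. Thus $\inf U_k>0$, and there is $\varsigma>0$ with
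$$r_kh_{k+1}=\min\{\tau r_k,\zeta_{k+1}\}\ge\varsigma\epsilon_k\quad\forall k.\tag{4.6}$$
Summing (4.5) now yields
$$\tfrac12\chi\varsigma^2\sum_{k=m}^n\epsilon_k^2\le\Big(\sup_{k\ge m}Z_k\Big)\Big(1+2J\eta\sum_{k=m}^n\beta_k\Big).$$
If $r_k\to0$, this would make $\{\epsilon_k^2\}$ negligible. Hence $\|x^k\|\not\to0$.

*Step 3: The half-spaces.* Put
$$n^k=w^k-\pi_ku^{k+1},\qquad\hat n^k=n^k+\tau h_{k+1}^2\pi_ku^{k+1},\qquad\ell_k(x)=\langle\hat n^k,x-x^{k+1}\rangle.$$
We have $(1-b_k)w^k-x^{k+1}=(1-b_k)\hat n^k$. Thus $x^{k+1}$ is the projection of $(1-b_k)w^k$ onto $\{\ell_k\le0\}$. Since $n^k\perp u^{k+1}$,
$$\ell_k(0)=-\tau h_{k+1}^2\pi_kr_{k+1}<0.$$
Also $\ell_k((1-b_k)w^k)>0$, and therefore $\ell_k(w^k)>0$. We claim that
$$\ell_j(w^k)\le0\quad\text{for }k>j.\tag{4.7}$$

Write $h=h_{j+1}$. For $k=j+1$, compute
$$\begin{aligned}\langle n^j,u^j\rangle&=(1+\alpha_j)r_j\big(1-R(h)^2\big)-\alpha_jr_{j-1}\big(R(h_j)-R(h)R(h_j+h)\big)\\&=r_jh^2\big(2(1-\alpha_j)+O(\tau)\big).\end{aligned}$$
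It follows that
$$\ell_j(w^{j+1})=\alpha_{j+1}\langle\hat n^j,d^{j+1}\rangle=-\alpha_{j+1}r_j^2h^2\big(2(1-\alpha_j)+O(\tau)\big)\le0.$$

Now let $k\ge j+2$. For $t\ge0$, the function $\langle n^j,u(s_{j+1}+t)\rangle$ is a linear combination of $e^{-t}$ and $e^{-2t}$ that vanishes at $0$. It therefore equals $-\Lambda_j\psi(t)$ for some $\Lambda_j$. Differentiation at $0$ gives
$$\Lambda_j=2(1+\alpha_j)r_j\psi(h)-2\alpha_jr_{j-1}\psi(h_j+h)=r_jh\big(2(1-\alpha_j)+O(\tau)\big)\ge(1-\theta)r_jh.$$
Take $t=s_k-s_{j+1}$, so that $t\ge h_k$ and $t\ge h_{j+2}=(1+O(\tau))h$. Then $\psi(t-h_k)\le e^{h_k}\psi(t)$ and $\psi(t)\ge(1-O(\tau))he^{-t}$. Hence
$$\langle n^j,w^k\rangle=-\Lambda_j\big[(1+\alpha_k)r_k\psi(t)-\alpha_kr_{k-1}\psi(t-h_k)\big]\le-\tfrac12\Lambda_jr_khe^{-t}.$$
Moreover, $\langle u^{j+1},w^k\rangle\le2r_kR(t)\le4r_ke^{-t}$. Since $\ell_j(0)<0$,
$$\ell_j(w^k)<\langle\hat n^j,w^k\rangle\le r_jr_kh^2e^{-t}\big(-\tfrac12(1-\theta)+O(\tau)\big)<0.$$
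This proves (4.7).

*Step 4: The constraint.* Choose $\sigma_j>0$ recursively, so small that
$$\sigma_j\|\hat n^j\|\le1,\qquad\sigma_j\ell_j(w^k)\le\tfrac12\sigma_k\ell_k(w^k)\quad(1\le k<j).$$
The function $c=\sup_j\sigma_j\ell_j$ is finite, convex and $1$-Lipschitz, and $c(0)\le0$. By (4.7) and the choice of the weights, $c=\sigma_k\ell_k$ near $w^k$. Thus $\partial c(w^k)=\{\sigma_k\hat n^k\}$ and $C_k=\{\ell_k\le0\}$, so (1.2) generates exactly $\{x^k\}$.

Finally, $\|n^k\|=\operatorname{dist}(w^k,\mathbb Ru^{k+1})=O(r_kh_{k+1})$, and the same bound holds for $\|\hat n^k\|$. The distance $|\ell_k(0)|/\|\hat n^k\|$ from $0$ to $\{\ell_k=0\}$ is therefore at least a constant times $\tau r_kh_{k+1}$. If $\inf\epsilon_k>0$, this is bounded away from zero by Step 2. Hence $0\in\operatorname{int}C$. □

**Corollary 4.3.** *Let $\dim\mathcal H=\infty$, $\beta_k=k^{-p}$ with $0<p\le1$, and $\epsilon_k=k^{-q}$ with $q\ge0$. The method (1.2) converges strongly to the solution for all solvable problems satisfying (H1) and (H2), from all $x^0,x^1\in\mathcal H$, if and only if*
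$$\theta\le1/3\quad\text{or}\quad q>p/2.$$
*For the subclass with $\operatorname{int}C\ne\emptyset$, the exact condition is $\theta\le1/3$ or $q>0$.*

*Proof.* The sequence $\{k^{-2q}\}$ is negligible exactly when $2q>p$. Apply Theorems 4.1 and 4.2. □

**Remark 4.4.** For these sequences, (H3) requires $q>p$. The necessity statements concern infinite-dimensional spaces and arbitrary starting points. We do not claim them in finite dimension, or when the starting points are restricted to $C$ as in [18].

## 5. Examples

The following examples show that (1.2) does not converge in the generality of Theorem 3.5. In both we take $\theta=0$, $\beta_k=1/k$ and starting points in $C$. Algorithm 3.1 converges strongly on both problems.

**Example 5.1.** *Hypothesis (H2) cannot be dropped for (1.2), even if $A=I$ and Slater's condition holds.*

Let $\mathcal H=\ell^2$ with orthonormal basis $\mathbf e_0,\mathbf e_1,\dots$, and let $x^0=x^1=\mathbf e_0$. Call $k\ge1$ a *jump* if $x_j^k<1/6$ for all $j\ge1$. With $\tilde x^k=(1-1/k)x^k$, define
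$$x^{k+1}=\begin{cases}\tilde x^k+\frac12(1-\tilde x_0^k)(\mathbf e_0+\mathbf e_k)&\text{if }k\text{ is a jump},\\ \tilde x^k&\text{otherwise.}\end{cases}$$
All coordinates are nonnegative, and $x_j^k=0$ for $j\ge k\ge1$.

Suppose that $j$ is a jump with $\tilde x_0^j\le1/2$, as is true for $j=1$. Then $x_0^{j+1}\le3/4$ and $x_j^{j+1}\ge1/4$. The iterate is then only rescaled until the next jump $j'$, which exists because $\sum1/k=\infty$. At that index, $x_0^{j'}\le3x_j^{j'}<1/2$. By induction,
$$x_0^k\le3/4\quad\forall k\ge2.\tag{5.1}$$

For each jump $j$, choose an integer $n_j\ge j'$ with $(6x_j^{j'})^{n_j}\le1/2$. For the other indices put $n_j=2$. Define
$$c(x)=\sup_{j\ge1}\max\big\{1-x_0-x_j,\ 2(6x_j^+)^{n_j}-1\big\}.$$
This function is convex and lower semicontinuous, and it is finite because $x_j\to0$. We have $c(2\mathbf e_0)=-1$, $c(\mathbf e_0)=0$ and $x_0\ge1$ on $C$. Thus the solution for $A=I$ is $\mathbf e_0$.

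We check that (1.2) can generate $\{x^k\}$. At a jump $k$, all power terms are nonpositive and the supremum is attained by $1-x_0-x_k$. The subgradient $-(\mathbf e_0+\mathbf e_k)$ gives the prescribed update.

If $j<k<j'$ for a jump $j$, the $j$-th power term is at least $1$ and attains the supremum. Its gradient $\xi^k$ satisfies $\langle\xi^k,x^k\rangle=n_j(c(x^k)+1)$. Hence
$$c(x^k)+\langle\xi^k,\tilde x^k-x^k\rangle=c(x^k)-\frac{n_j}k\big(c(x^k)+1\big)<0,$$
so $P_{C_k}\tilde x^k=\tilde x^k$, as prescribed.

By (5.1), no weak cluster point of this sequence is feasible.

**Example 5.2.** *Lipschitz continuity cannot be weakened to smoothness for (1.2).*

Let $\mathcal H=\mathbb R$, $c\equiv-1$, $Ax=x+x^3$ and $x^0=x^1=2$. The operator is strongly monotone, and (1.2) reads
$$x^{k+1}=x^k\Big(1-\frac{1+|x^k|^2}k\Big).$$
If $|x^k|^2\ge4k$, then $|x^{k+1}|\ge3|x^k|$, and so $|x^{k+1}|^2\ge4(k+1)$. By induction, $|x^k|\to\infty$.
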